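# Traffic Steering with Per-Flow Feedback in O-RAN: Tight Utility–Backlog Bounds for a Single Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue-length-based traffic steering in open radio access networks (O-RAN) splits a flow over $J$ radio units (RUs) but controls its congestion through one virtual queue. A utility gap $g$ then comes with a virtual backlog $O(1/g)$. We determine how far this tradeoff can be improved for the physical queues when the controller sees only per-flow totals. We consider one saturated flow and $J\ge2$ RUs whose packet rates are independent, i.i.d. in time, and fully supported on a fixed range $\{0,\dots,R\}$. For mean backlog $b\ge1$ per RU, the least throughput loss per RU is: *i)* $\Theta(1/b)$ if the total scheduled rate is reported; *ii)* $\Theta(Jb^{-2}\log(1+b/J))$ if the total delivered rate, equivalently the total backlog, is reported; and *iii)* $\Omega(1/b^2)$ if both are reported, which is tight once $b$ exceeds a constant multiple of $J\log J$. The constants depend only on $R$ and on a lower bound for the rate probabilities. The lower bounds allow randomization, unlimited memory and a new split in every slot. In particular, knowing the total backlog improves on open-loop steering by an unbounded factor exactly when $b/J\to\infty$.

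## I. Introduction

In O-RAN traffic steering, the centralized unit (CU) divides the flow of a user among several RUs, each of which buffers its share. Nguyen *et al.* [1] optimize the flow split, congestion control and scheduling jointly. For a scaling factor $\varphi$, they bound the utility gap by $O(1/\varphi)$ and the backlog by $O(\varphi)$ [1, Theorem 2 and Corollary 1].

### A. Motivation

A flow in [1] occupies $J$ physical queues. Its congestion controller and scheduling weight, however, use one virtual queue, drained by the sum of the scheduled rates. The backlog guarantee concerns that virtual queue. Per-RU quantities enter the flow-split learner and a delay constraint, but they play no part in the proofs of these guarantees.

One state variable per flow is attractive because the number of reports does not grow with $J$. We therefore ask: *how small can the physical backlog be, for a given utility gap, if steering uses only per-flow totals?*

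The controller can learn about an individual queue by starving it and watching for a drop in the total throughput. It can also starve many queues together, adaptively. A lower bound must cover all such experiments.

### B. Main Contributions

For a single saturated flow under Assumption 1 below, we prove the following.

- With the total scheduled rate, which is the input of the virtual queue in [1], a proportional-fair utility gap $g$ requires physical backlog $\Omega(1/g)$ per RU. No redesign of the virtual queue improves this order.
- With the total delivered rate, we find the optimal tradeoff up to constants, jointly in $J$ and $g$. The order $1/g$ remains optimal for $g\ge1/(2J)$. For smaller $g$, the optimal order is $\sqrt{(J/g)\log(1/(Jg))}$, attained by cyclic probing. This is the main result.
- With both totals, the backlog is $\Omega(1/\sqrt g)$, and this is attained for $g\le(J\log J)^{-2}$.

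With per-RU queue lengths, the same model admits zero gap at constant backlog. All three costs are therefore due to aggregation.

### C. Paper Organization and Mathematical Notation

Section II reviews earlier work and Section III gives the model. Section IV describes the algorithm, Section V states the results, and Section VI concludes. The proofs of the theorems are in the appendices.

*Mathematical notation:* Logarithms are natural, and $\mathrm{Bin}(n,p)$ is a binomial variable. Positive constants $c,C,C_0,\dots$, and those hidden in $O,\Omega,\Theta$, depend only on $R$ and $\kappa$ in Assumption 1. The values of $c$ and $C$ may change between lines.

## II. Related Work

The $[O(1/\varphi),O(\varphi)]$ tradeoff comes from queue-length-based control [2], [3]. Neely [4] obtained logarithmic delay, and Huang and Neely [5] reduced the backlog using place-holder packets. Square-root laws arise from strictly curved costs [6]. Qu and Varma [7] classify the logarithmic and square-root cases for one queue with controlled arrivals. They also find the order $\sqrt{\log(1/g)/g}$ for two-rate policies with curved rewards. These controllers observe each queue. Our objective depends only on mean throughput, and our square root comes from missing information.

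Restricted information has been studied in load balancing. Anselmi *et al.* [8] analyze periodic routing without observations. Gamarnik *et al.* [9] bound delay from below under memory and message constraints. Chadaga and Modiano [10] let the dispatcher see only the selected server. Closest in scaling, Mendelson and Kuang [11] track queue lengths within error $x$ using message frequency $O(1/x^2)$. In [9]–[11], observations are tied to identified servers. Our reports arrive in every slot but are summed over servers. We know of no earlier tight tradeoff for such reports.

We borrow several classical ideas. Logarithmic detection delay is familiar from quickest detection [12], and charging information to wasted service resembles capacity per unit cost [13]. The proofs use Bernoulli-part extraction [14], symmetrization, the Donsker–Varadhan inequality as a bound on adaptivity (as in [15]), and the cycle lemma [16]. The difficulty specific to our problem is that the noise hiding one queue is the service that drives the other hidden queues. Lemma 1 handles this dependence.

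## III. Network Model and Problem Formulation

### A. Network Model

One flow with an unlimited supply of packets is served by $J\ge2$ RUs. In slot $t=0,1,\dots$, RU $j$ can transmit $r_j[t]$ packets, its *scheduled rate*. This models the orthogonal-band design of [1] for one user, with fixed powers, fixed large-scale fading and rates quantized to packets.

**Assumption 1.** The variables $r_j[t]$ are independent. For each $j$, they have a common law $\nu_j$ on $\{0,\dots,R\}$, where $R\ge1$ and $\nu_j(i)\ge\kappa>0$ for all $0\le i\le R$.

The laws may differ between RUs. Their means satisfy $\kappa\le\mu_j\le R$, and we put $\mu=\sum_j\mu_j$.

Queues start empty. Before the rates of slot $t$ are drawn, the CU sends $a_j[t]\in\mathbb Z_+$ packets to RU $j$. The available, delivered and wasted amounts are
$$x_j[t]=q_j[t]+a_j[t],\qquad d_j[t]=\min\{x_j[t],r_j[t]\},\qquad u_j[t]=r_j[t]-d_j[t],$$
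and $q_j[t+1]=x_j[t]-d_j[t]$. The per-flow totals are $r[t]=\sum_jr_j[t]$ and $d[t]=\sum_jd_j[t]$.

### B. Problem Formulation

A policy chooses $(a_j[t])_j$ as a function of a private random seed and all earlier reports. It may know the laws $\nu_j$. The report of slot $t$ is $r[t]$ in class $\mathsf S$, $d[t]$ in class $\mathsf D$, and both in class $\mathsf{SD}$. The CU knows its own admissions, so reporting $d[t]$ is equivalent to reporting the total backlog.

The backlog and throughput loss per RU of a policy $\pi$ are
$$b(\pi)=\limsup_{T\to\infty}\frac1{JT}\sum_{t<T}\sum_j\mathbb E q_j[t],\qquad \varepsilon(\pi)=\limsup_{T\to\infty}\frac1{JT}\sum_{t<T}\sum_j\mathbb E u_j[t].$$
For each class $\mathsf X$, we study
$$\varepsilon_{\mathsf X}(b)=\inf\{\varepsilon(\pi):\pi\in\mathsf X,\ b(\pi)\le b\}.$$
The throughput is $\mu-J\varepsilon(\pi)$, so the proportional-fair utility gap is
$$g(\pi)=-\log\bigl(1-J\varepsilon(\pi)/\mu\bigr).\tag{1}$$

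**Remark 1.** The virtual queue of [1] becomes $\hat q[t+1]=[\hat q[t]+\sum_ja_j[t]-r[t]]^+$. Any policy driven only by its history belongs to $\mathsf S$. The complete algorithm of [1] also uses per-RU data and lies outside our three classes. With such data, filling every RU to $x_j[t]=R$ gives $\varepsilon=0$ and $b\le R$.

## IV. Proposed Probing Algorithm

Fix an integer $M\ge M_0$, where $M_0$ is a sufficiently large constant, and set
$$\Delta=\lceil64R^2\kappa^{-2}J\log M\rceil,\qquad H=M\Delta,\qquad\Lambda=H/J.$$
Then $M\le\Lambda\le M^2$.

**Algorithm 1 (Cyclic probing).** In every slot, the CU draws independent pacing amounts $p_i[t]\sim\nu_i$ for all $i$. Time is divided into phases of $3H$ slots, assigned cyclically to the RUs. During a phase of RU $j$, every RU $i\ne j$ receives $p_i[t]$ packets, and RU $j$ is treated as follows.

1. **Drain.** Send nothing to RU $j$ until an alarm occurs or $H$ slots have passed. Use one of two tests.
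   - *Test D:* after each block of $\Delta$ slots, raise an alarm if the block sum of $\mu-d[t]$ is at least $\kappa\Delta/2$.
   - *Test SD:* raise an alarm after any slot with $d[t]<r[t]$.
2. **Credit.** Set $G=2RH$ after an alarm, and $G=\lfloor\mu_jH\rfloor-J$ otherwise.
3. **Refill.** In each remaining slot of the phase, send $p_j[t]$ packets, plus $R$ extra packets or the unsent part of $G$, whichever is smaller.

We have $\kappa H/2\le G\le2RH$, so the credit is sent within the phase. No RU receives more than $2R$ packets per slot.

Without alarms, a queue falls by about $J$ packets per cycle on average. Eventually a drain empties it, and the timing of the alarm identifies the RU that needs more packets.

## V. Performance Analysis

**Theorem 1 (Lower bounds).** Under Assumption 1, for all $J\ge2$ and $b\ge1$,
$$\varepsilon_{\mathsf S}(b)\ge\frac cb,\qquad\varepsilon_{\mathsf D}(b)\ge\frac{cJ}{b^2}\log\Bigl(1+\frac bJ\Bigr),\qquad\varepsilon_{\mathsf{SD}}(b)\ge\frac c{b^2}.$$

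The proof is in Appendix B and uses the inequality of Appendix A. Informally, the imbalance between two queues moves by about $b$ in $b^2$ slots. It stays invisible until one of them runs low, which explains the factor $1/b^2$. In class $\mathsf D$, a wasted packet reveals only $O(1/J)$ nats. For $b\gg J$, stopping the waste promptly takes about $\log(b/J)$ nats.

**Theorem 2 (Achievability).** Under Assumption 1, for all $J\ge2$ and $b\ge1$,
$$\varepsilon_{\mathsf S}(b)\le\frac Cb,\qquad\varepsilon_{\mathsf D}(b)\le\frac{CJ}{b^2}\log\Bigl(1+\frac bJ\Bigr).$$
If $b\ge C_0J\log J$, then also $\varepsilon_{\mathsf{SD}}(b)\le C/b^2$.

The proof is in Appendix C. The first bound is attained without feedback. Together, the theorems give the following tradeoff.

**Corollary 1 (Utility and backlog).** Under Assumption 1, there is a constant $g_0>0$ such that, for $0<g\le g_0$, the least backlog per RU compatible with utility gap at most $g$ is as follows.

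| Report | Range | Least backlog |
|---|---|---|
| Scheduled total | all $J\ge2$ | $\Theta(1/g)$ |
| Delivered total | $Jg\ge1/2$ | $\Theta(1/g)$ |
| Delivered total | $Jg<1/2$ | $\Theta\bigl(\sqrt{(J/g)\log(1/(Jg))}\bigr)$ |
| Both totals | all $J\ge2$ | $\Omega(1/\sqrt g)$ |
| Both totals | $g\le(J\log J)^{-2}$ | $\Theta(1/\sqrt g)$ |

*Proof.* By (1), $g(\pi)=\Theta(\varepsilon(\pi))$ when either is small. Each function $f$ of $b$ in Theorem 1 satisfies $s^{-2}f(b)\le f(sb)\le s^{-1}f(b)$ for $s\ge1$. Constant factors in the loss thus correspond to constant factors in the backlog. Substituting each table entry gives $f(b)=\Theta(g)$. ∎

**Remark 2.** A small virtual queue does not imply small physical queues. Admit $r[t-1]$ packets in each slot $t\ge1$, none in slot $0$, and split them by any rule in $\mathsf S$. The admitted rate is optimal and $\hat q[t]\le JR$. But the total physical backlog is within $JR$ of the cumulative waste. If $b(\pi)$ were finite, Theorem 1 would make this nondecreasing waste grow linearly in expectation along a subsequence, a contradiction. Hence $b(\pi)=\infty$.

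## VI. Conclusion

For a single flow under Assumption 1, the order $1/g$ of [1] is the best possible physical backlog for steering driven by its virtual queue. The true total backlog helps only when $g\ll1/J$, and we have determined by how much, up to constants. Even both totals together leave a polynomial cost that per-RU feedback removes. We have not treated coupled flows or correlated fading, and the order in class $\mathsf{SD}$ for $b<C_0J\log J$ remains open.

## Appendix A: Derivation of the Information Inequality

We generate each rate from a symbol $\omega_j\in\mathcal W=\{0,\dots,R\}\cup\{0^*,1^*\}$. Its law is obtained from $\nu_j$ by moving mass $\kappa/2$ from $0$ to $0^*$ and mass $\kappa/2$ from $1$ to $1^*$. Then $r_j=v(\omega_j)$, where $v$ removes the star. Every symbol has mass at least $\kappa/2$. Given which symbols are starred, their values are independent fair bits.

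We use the elementary bounds
$$\max_k\mathbb P(\mathrm{Bin}(m,\tfrac12)=k)\le\frac1{\sqrt{1+m}},\qquad\mathbb E\frac1{1+\mathrm{Bin}(n,p)}\le\frac1{(n+1)p}.\tag{A.1}$$
For finite measures, let $K(P\|Q)=\sum P\log(P/Q)$. By the log-sum inequality, $K$ is subadditive in the pair $(P,Q)$ and does not increase when one Markov kernel is applied to both arguments.

Fix one slot and a vector $x\in\mathbb Z_+^J$. Call RU $j$ *low* if $x_j<R$, and *nonempty* if $x_j\ge1$. Let $N$ and $n$ be the numbers of low and nonempty RUs. Only low RUs can waste service.

Assign each RU to $\mathcal A$ or $\mathcal B$ by an independent fair coin. Call a law on $\mathcal W^{\mathcal B}$ *symmetric* if exchanging a $0^*$ and a $1^*$ never changes the mass of a vector. The lemma says that the RUs in $\mathcal A$ suffice to predict the law of a slightly altered copy of the symbols in $\mathcal B$.

**Lemma 1.** There are symmetric laws $Q=Q(\cdot\mid\mathcal A,x_{\mathcal A},\omega_{\mathcal A})$ on $\mathcal W^{\mathcal B}$ with the following property. For every $x$, one can construct $\tilde\omega\in\mathcal W^{\mathcal B}$ from $(x,\mathcal A,\omega)$ and fresh randomness so that

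1. $\sum_{j\in\mathcal B}v(\tilde\omega_j)=\sum_{j\in\mathcal B}d_j$ always;
2. $\mathbb E\,\#\{j\in\mathcal B:\tilde\omega_j\ne\omega_j\}\le CN$;
3. $\mathbb E K(P\|Q)\le CN/J$, where $P$ is the law of $\tilde\omega$ given $(\mathcal A,\omega_{\mathcal A})$.

The expectations include the random partition.

*Proof.* Let $N_{\mathcal A},n_{\mathcal A},D_{\mathcal A},U_{\mathcal A}$ be the low count, nonempty count, total delivery and total waste in $\mathcal A$, and likewise for $\mathcal B$. Averaging over the partition first gives
$$\mathbb E(U_{\mathcal B}-U_{\mathcal A})^2\le R^2N,\qquad\mathbb E(D_{\mathcal B}-D_{\mathcal A})^2\le R^2n.\tag{A.2}$$

*The reference law.* For each $y\in\{0,\dots,R|\mathcal B|\}$, fix an unstarred vector $\chi(y)\in\mathcal W^{\mathcal B}$ with sum $y$. Define two symmetric laws.

- To sample $Q_1$, draw the symbols of $\mathcal B$ from their product law. Reduce the number of symbols $1^*$ by $U_{\mathcal A}$, stopping at zero. Place that many symbols $1^*$ uniformly among the starred positions, and put $0^*$ in the other starred positions.
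- To sample $Q_2$, output $\chi(y)$ with probability proportional to $e^{-|y-D_{\mathcal A}|/s}$, where $s=\sqrt{1+n_{\mathcal A}}$. The normalizing sum is at most $3s$.

Set $Q=(1-\alpha)Q_1+\alpha Q_2$ with $\alpha=N_{\mathcal A}/(2J)\le1/2$. If $N_{\mathcal A}=0$, then $Q$ is the product law. Otherwise $\alpha\ge1/(2J)$. In both cases,
$$Q(\chi(y))\ge e^{-CJ}\quad\text{for all }y.\tag{A.3}$$

*Case 1: $N=0$.* Take $\tilde\omega=\omega_{\mathcal B}$. Then $P=Q$, and all claims hold.

*Case 2: $N>\kappa J/(64R)$.* Take $\tilde\omega=\chi(D_{\mathcal B})$. Claims 1 and 2 are immediate. For Claim 3, it suffices to show that $\mathbb EK(P\|Q)\le C$.

By (A.3), the event $N_{\mathcal A}=0$ contributes at most $CJ2^{-N}\le C$. On its complement, $K(P\|Q)\le\log(1/\alpha)+K(P\|Q_2)$. Moreover,
$$\mathbb E[\log(1/\alpha);N_{\mathcal A}\ge1]\le\mathbb E\frac{4J}{1+N_{\mathcal A}}\le C.$$
Condition on everything except the starred values at nonempty RUs of $\mathcal B$, of which there are $\mathrm{Bin}(n_{\mathcal B},\kappa)$. Then (A.1) and Jensen's inequality show that every atom of $P$ has mass at most $(\kappa(1+n_{\mathcal B}))^{-1/2}$. Hence
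$$\mathbb EK(P\|Q_2)\le\log\frac3{\sqrt\kappa}+\frac12\mathbb E\log\frac{1+n_{\mathcal A}}{1+n_{\mathcal B}}+\mathbb E\frac{|D_{\mathcal B}-D_{\mathcal A}|}{s}.$$
The middle term vanishes by symmetry of the partition. The last is at most $\sqrt2R$ by Cauchy–Schwarz, (A.1) and (A.2).

*Case 3: $1\le N\le\kappa J/(64R)$.* Let $\mathcal S$ be the set of starred positions in $\mathcal B$, and let $\mathcal S'$ consist of the nonempty ones. Put $m=|\mathcal S'|$. Let $k$ and $\ell$ count the symbols $1^*$ in $\mathcal S'$ and $\mathcal S\setminus\mathcal S'$, respectively.

Let $\zeta$ record the partition, $\mathcal S'$, and all symbols outside $\mathcal S'$. No waste occurs in $\mathcal S'$, so $\zeta$ determines $m$, $\ell$, $U_{\mathcal A}$ and $\delta=U_{\mathcal B}-U_{\mathcal A}$. Given $\zeta$, we have $k\sim\mathrm{Bin}(m,\frac12)$.

Call the outcome *good* if $m\ge\kappa J/8$ and $|k-m/2|\le m/8$. Since $m\sim\mathrm{Bin}(n,\kappa/2)$ and $n\ge J/2$, a bad outcome has probability at most $3e^{-cJ}$. On a bad outcome, take $\tilde\omega=\chi(D_{\mathcal B})$.

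On a good outcome, $U_{\mathcal A},U_{\mathcal B}\le RN\le m/8$. Also $\ell\le U_{\mathcal B}$, so $\tilde k=k+\ell-U_{\mathcal B}$ lies in $[0,k]$. Choose an ordering of $\mathcal S$ uniformly among those in which the symbols $1^*$ of $\mathcal S'$ precede the symbols $0^*$ of $\mathcal S'$. Assign $1^*$ to its first $\tilde k$ positions and $0^*$ to the rest. Keep the unstarred symbols.

This defines $\tilde\omega$, and Claim 1 holds by the choice of $\tilde k$. Within $\mathcal S'$, the new symbols $1^*$ form an initial segment of length between $k-RN-N$ and $k$. So at most $(R+2)N$ symbols change in total. Bad outcomes add at most $3Je^{-cJ}\le CN$ to the expectation, which proves Claim 2.

Write $P=P_1+P_2$ for the contributions of good and bad outcomes. Given $(\zeta,k)$, the ordering is uniform over all orderings of $\mathcal S$. The new symbols $1^*$ therefore occupy a uniform $\tilde k$-subset.

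Consider the kernel that, given $(\zeta,k')$, keeps the unstarred symbols and places $(k'+\ell-U_{\mathcal A})^+$ symbols $1^*$ uniformly in $\mathcal S$. With input $k'=k$, it produces $Q_1$. With input $k'=k-\delta$ on good outcomes, it produces $P_1$. Writing $\phi(i)=\log(2^{-m}\binom mi)$, we obtain
$$\mathbb EK(P_1\|Q_1)\le\mathbb E\Bigl[\mathbf 1_{\{m\ge\kappa J/8\}}\sum_{|i-m/2|\le m/8}e^{\phi(i)}\bigl(\phi(i)-\phi(i-\delta)\bigr)\Bigr].$$
By the symmetry $i\leftrightarrow m-i$, the difference may be replaced by $\frac12(2\phi(i)-\phi(i-\delta)-\phi(i+\delta))$. On $[m/4,3m/4]$, the second difference of $-\phi$ at $i$ is at most $1/i+1/(m-i)\le8/m$. Since $|\delta|\le m/8$, the inner sum is at most $4\delta^2/m$. By (A.2), $\mathbb EK(P_1\|Q_1)\le CN/J$.

Finally, split $Q=(1-1/J)Q+Q/J$. Subadditivity and (A.3) give
$$K(P\|Q)\le K(P_1\|Q_1)+\frac2J+2\alpha+CJ\,P_2(\mathcal W^{\mathcal B}).$$
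The expectation is at most $CN/J+CJe^{-cJ}\le CN/J$, because $N\ge1$. ∎

## Appendix B: Proof of Theorem 1

Fix a policy with $b(\pi)\le b$ and a number $\varepsilon'>\varepsilon(\pi)$. Set
$$h=36b,\qquad\tau=\lceil32(h+1)^2/\kappa^2\rceil=\Theta(b^2).$$
Let $N[t]$ be the number of low RUs in slot $t$. A low RU wastes a packet with conditional probability at least $\kappa$. Hence the Cesàro averages over $t_0$ of
$$\frac1{Jb}\sum_j\mathbb Eq_j[t_0+2\tau]+\frac{\kappa}{2\tau J\varepsilon'}\sum_{t=t_0}^{t_0+2\tau-1}\mathbb EN[t]$$
have limit superior at most $2$. Choose $t_0$ at which this quantity is at most $3$, and renumber it as slot $0$. With $L=J^{-1}\sum_{t=0}^{2\tau-1}\mathbb EN[t]$, we have
$$\sum_j\mathbb Eq_j[2\tau]\le3Jb,\qquad\varepsilon'\ge\frac{\kappa L}{6\tau}\ge\frac{cL}{b^2}.\tag{B.1}$$
It remains to bound $L$ from below in each class.

Fix $\lfloor J/2\rfloor\ge J/3$ disjoint pairs of RUs. A pair is *mixed* in a slot if its symbols are $0^*$ and $1^*$. Its *orientation* says which member has $1^*$. Over $\tau$ slots, a pair is mixed $m\sim\mathrm{Bin}(\tau,\kappa^2/2)$ times, and (A.1) gives
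$$(h+1)\,\mathbb E(1+m)^{-1/2}\le1/4.\tag{B.2}$$

*Step 1: Class $\mathsf{SD}$.* For a pair $p=\{i,j\}$, let $E_p$ be the event that one of its members is low in some slot of $[\tau,2\tau)$.

Consider a modified system in which, from slot $\tau$ on, these two RUs always deliver their scheduled rates, with negative queues allowed. It agrees with the true system outside $E_p$. Its reports, and hence its admissions, do not depend on the orientations of $p$ during $[\tau,2\tau)$. Given everything except these orientations, its value of $q_i[2\tau]$ is a constant minus $\mathrm{Bin}(m,\frac12)$. By (A.1) and (B.2), the true system satisfies
$$\mathbb P(E_p^c,\ q_i[2\tau]\le h)\le1/4.$$
Markov's inequality and (B.1) now yield
$$JL\ge\sum_p\mathbb P(E_p)\ge\frac34\cdot\frac J3-\frac{3Jb}h=\frac J6.\tag{B.3}$$
This proves the bound for $\mathsf{SD}$. Inequality (B.3) also holds in the two smaller classes.

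*Step 2: Class $\mathsf S$.* Here the true admissions do not depend on orientations. For one member $i$ of each pair, put
$$F_i=q_i[\tau]+\sum_{t=\tau}^{2\tau-1}(a_i[t]-r_i[t])=q_i[2\tau]-\sum_{t=\tau}^{2\tau-1}u_i[t].$$
As above, $\mathbb P(|F_i|\le h/2)\le1/4$, so $\mathbb E|F_i|\ge3h/8$. Summing over pairs gives $4.5Jb\le3Jb+RJL$. Thus $L\ge b/R$, as required.

*Step 3: Class $\mathsf D$, change of measure.* Draw one partition $(\mathcal A,\mathcal B)$, independently of the system. In each slot of $[0,2\tau)$, construct $\tilde\omega[t]$ from $x[t]$ and $\omega[t]$ by Lemma 1. Neither operation affects the system.

Let $\Xi$ consist of the partition, the policy's seed and the history before slot $0$. Let $W[t]=(\omega_{\mathcal A}[t],\tilde\omega[t])$. By Claim 1,
$$d[t]=\sum_{j\in\mathcal A}\min\{x_j[t],v(\omega_j[t])\}+\sum_{j\in\mathcal B}v(\tilde\omega_j[t]).\tag{B.4}$$
By induction, all admissions in slot $t$, and also $x_{\mathcal A}[t]$, are functions of $\Xi$ and $W[0],\dots,W[t-1]$.

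Let $\mathbf P$ be the law of $(\Xi,W)$. Define $\mathbf Q$ using the same law of $\Xi$ and the same functions. In each slot, it draws $\omega_{\mathcal A}[t]$ from the product law and then $\tilde\omega[t]$ from $Q(\cdot\mid\mathcal A,x_{\mathcal A}[t],\omega_{\mathcal A}[t])$.

Apply the chain rule for relative entropy. By convexity, conditioning the law of $\tilde\omega[t]$ additionally on $x[t]$ can only increase each term. Since $x[t]$ is independent of the partition and of $\omega[t]$, Claim 3 gives
$$K(\mathbf P\|\mathbf Q)\le\frac CJ\sum_{t=0}^{2\tau-1}\mathbb EN[t]=CL.\tag{B.5}$$

*Step 4: A statistic that is large under $\mathbf P$.* For $j\in\mathcal B$, define
$$\tilde x_j[t]=q_j[0]+\sum_{l=0}^ta_j[l]-\sum_{l=0}^{t-1}v(\tilde\omega_j[l]).$$
This is a function of $(\Xi,W)$. Let $e_j$ count the slots of $[0,2\tau)$ in which $j$ is low or $\tilde\omega_j\ne\omega_j$. In all other slots, $v(\tilde\omega_j)=d_j$. Hence $|\tilde x_j[t]-x_j[t]|\le Re_j$. By Claim 2, $\mathbb E\sum_{j\in\mathcal B}e_j\le C_1JL$.

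Put $w=96C_1L$ and $\rho=C_2L/b$. Since $L\ge1/6$, we may fix $C_2$ so large that
$$2\bigl(2R(1+w)+1\bigr)\le\rho b.\tag{B.6}$$
Let $\rho_0\le1/e$ be a small absolute constant. If $\rho>\rho_0$, then $L\ge cb\ge cJ\log(1+b/J)$, and we are done. So assume $\rho\le\rho_0$. Then $w\le b\le\kappa^2\tau/8$.

Call a pair *aligned* if all of the following hold:

- it is contained in $\mathcal B$;
- its symbols $\tilde\omega$ are mixed in at least $\kappa^2\tau/8$ slots of $[0,\tau)$;
- one of its members $j$ satisfies $\bigl|\min_{\tau\le t<2\tau}\tilde x_j[t]\bigr|\le R(1+w)$.

The number $X$ of aligned pairs is a function of $(\Xi,W)$.

By (B.3) and independence of the partition, the expected number of pairs $p\subseteq\mathcal B$ for which $E_p$ occurs is at least $J/24$. Such a pair $\{i,j\}$ is aligned unless $e_i+e_j>w$, or its true symbols are mixed in fewer than $\kappa^2\tau/4$ slots of $[0,\tau)$.

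By Markov's inequality, the first exception affects at most $J/96$ pairs in expectation. By Chebyshev's inequality, the second has probability at most $8/(\kappa^2\tau)<1/48$ for each of the at most $J/2$ pairs. Therefore
$$\mathbb E_{\mathbf P}X\ge J/48.\tag{B.7}$$

*Step 5: The statistic under $\mathbf Q$.* Reverse the orientation of a mixed pair in one vector $\tilde\omega[t]$. By (B.4), no report, admission or value of $x_{\mathcal A}$ changes. Each law $Q$ is symmetric, so the $\mathbf Q$-probability of the trajectory given $\Xi$ does not change either.

Consequently, given everything except the orientations in $[0,\tau)$ of the pairs in $\mathcal B$, these orientations are independent fair bits. For a member $j$ of a pair with $m$ such mixed slots, $\min_{\tau\le t<2\tau}\tilde x_j[t]$ is a constant minus $\mathrm{Bin}(m,\frac12)$.

Alignment requires $m\ge\kappa^2\tau/8\ge b^2$. By (A.1) and (B.6), the pairs are thus aligned conditionally independently, each with probability at most $\rho$. Hence $\log\mathbb E_{\mathbf Q}e^{\lambda X}\le J\rho e^\lambda$ for $\lambda\ge0$.

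Take $\lambda=\frac12\log(1/\rho)$. The Donsker–Varadhan inequality, (B.5) and (B.7) give
$$CL\ge\lambda\mathbb E_{\mathbf P}X-\log\mathbb E_{\mathbf Q}e^{\lambda X}\ge\frac J{96}\log\frac1\rho-J\sqrt\rho\ge\frac J{100}\log\frac1\rho,$$
provided $\rho_0$ is small enough. Since $b=C_2L/\rho$,
$$\log\Bigl(1+\frac bJ\Bigr)\le\log\Bigl(1+\frac{C_2L}J\Bigr)+\log\frac1\rho\le\frac{CL}J.$$
Substituting in (B.1) and letting $\varepsilon'\downarrow\varepsilon(\pi)$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

*Step 1: An open-loop policy.* Let $\theta=R^2/(2\kappa b)$. If $\theta>1$, send nothing, which loses at most $R\le C/b$. Otherwise, independently in each slot, send RU $j$ a sample of $\nu_j$ with probability $1-\theta$ and nothing with probability $\theta$. Then
$$\mathbb Eq_j[t+1]^2\le\mathbb Eq_j[t]^2-2\theta\kappa\,\mathbb Eq_j[t]+R^2.$$
Thus $b(\pi)\le b$ and $\mathbb Eq_j[T]\le R\sqrt T$. Conservation of packets gives $\varepsilon(\pi)=\theta\mu/J\le C/b$. This proves the bound for $\mathsf S$, and the bound for $\mathsf D$ when $b=O(J)$.

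We now analyze Algorithm 1. Under Test SD, assume in addition that $\Lambda$ exceeds a sufficiently large constant times $\log J$.

*Step 2: Waste outside drains.* Condition on the history at the end of a drain of RU $i$. Consider the $n$th subsequent slot, before its next drain, so that $n\le3JH$. We claim that
$$\mathbb P(\text{RU }i\text{ wastes service in this slot})\le\eta:=CH^{-1}e^{-c\Lambda}.\tag{C.1}$$

Let $S_l$ be the sum of $r_i-p_i$ over the first $l$ of these slots. Its increments are i.i.d. centered integers in $[-R,R]$. Let $G_l$ be the credit sent in these $l$ slots. Waste in slot $n$ means that fewer than $R$ extra packets were sent in it, so $G_n=G$. It also empties the queue, so conservation of packets gives $S_n-S_l>G_n-G_l$ for all $0\le l<n$. Hence
$$S_n>\max_{0\le l<n}S_l\quad\text{and}\quad S_n>\kappa H/2.$$

At most $S$ cyclic shifts of an integer sequence with sum $S>0$ have the first property. Indeed, such shifts correspond to strict records of the periodically extended walk, whose running maximum gains exactly $S$ per period. By exchangeability, Cauchy–Schwarz and Hoeffding's inequality, the probability in (C.1) is at most
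$$\frac1n\mathbb E[S_n;S_n>\kappa H/2]\le\frac R{\sqrt n}\exp\Bigl(-\frac{\kappa^2H^2}{16R^2n}\Bigr)\le\frac CHe^{-cH^2/n}.$$
Since $H^2/n\ge\Lambda/3$, the claim follows.

*Step 3: False alarms.* Fix RU $j$ from now on. Let $\mathcal F_n$ be the history at the end of its $n$th drain, and let $A_n$ be the event that this drain raises an alarm. Let $F_n\subseteq A_n$ be the event that the alarm is *false*, meaning that $q_j>0$ at that time. On $F_n$, RU $j$ wastes nothing during the drain.

For $n\ge2$, every other RU completes a drain between drains $n-1$ and $n$ of RU $j$. By (C.1), their total waste in the first $H$ slots of this phase has conditional mean at most $RJH\eta\le CJe^{-c\Lambda}$, given $\mathcal F_{n-1}$.

Under Test SD, $F_n$ requires this waste to be positive. Under Test D, it requires either this waste or one of the $M$ block sums of $\mu-r[t]$ to reach $\kappa\Delta/4\ge J$. By Hoeffding's inequality, each block sum does so with probability at most $e^{-\kappa^2\Delta/(8R^2J)}\le M^{-8}$.

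The resulting bounds are $CJe^{-c\Lambda}$ and $M^{-7}+Ce^{-c\Lambda}$, respectively. With our parameters, both give
$$\mathbb P(F_n\mid\mathcal F_{n-1})\le\Lambda^{-3}.\tag{C.2}$$

*Step 4: Backlog and alarm frequency.* During a drain of RU $j$, let $z$ be $q_j$ plus $\mu_j$ times the number of elapsed drain slots. At other times, let $z$ be $q_j$ plus the unsent credit. Then $q_j\le z\le q_j+2RH$.

In each slot, $z$ changes by $u_j$ plus a martingale increment bounded by $R$. At the end of a drain, it also jumps by $\gamma$, where $\gamma\in[RH,2RH]$ after an alarm and $\gamma\in[-2J,-J]$ otherwise. Let $z_n$ be its value just before the $n$th jump.

Put $V=(z-3RH)^2$. A slot with waste ends with $z\le2RH$, so the term $u_j$ cannot increase $V$. Between jumps, the drift of $V$ is therefore at most $R^2$ per slot. Consecutive jumps are at most $4JH$ slots apart. Thus, at any stopping time between jumps $n-1$ and $n$,
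$$\mathbb E[z^2\mid\mathcal F_{n-1}]^{1/2}\le z_{n-1}+CH.\tag{C.3}$$

The $n$th jump changes $V$ by $\gamma(2z_n+\gamma-6RH)$. This is at most

- $-2Jz_n+CJH$ if there is no alarm;
- $-2R^2H^2$ on $A_n\setminus F_n$, where $z_n\le RH$;
- $4RHz_n-4R^2H^2$ on $F_n$.

In all cases, the change is at most
$$-2Jz_n-2R^2H^2\mathbf 1_{A_n}+6RHz_n\mathbf 1_{F_n}+CJH.$$
By conditional Cauchy–Schwarz, (C.2) and (C.3), for $\Lambda\ge36R^2$,
$$6RH\,\mathbb E[z_n\mathbf 1_{F_n}]\le6RH\Lambda^{-3/2}(\mathbb Ez_{n-1}+CH)\le J\,\mathbb Ez_{n-1}+CJH.$$
Summing all changes of $V\ge0$ yields
$$\limsup_{T\to\infty}\frac1T\sum_{n\le T}\mathbb Ez_n\le CH,\qquad\limsup_{T\to\infty}\frac1T\sum_{n\le T}\mathbb P(A_n)\le\frac C\Lambda.\tag{C.4}$$
A slot between the starts of drains $n$ and $n+1$ lies between jumps $n-1$ and $n+1$. By (C.3), its mean backlog is at most $\mathbb Ez_{n-1}+\mathbb Ez_n+CH$. Hence $b(\pi)\le C_3H$ for some $C_3\ge1$.

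*Step 5: Loss under Test SD.* A drain wastes at most $R\mathbf 1_{A_n}$, and a cycle lasts $3JH$ slots. By (C.1), (C.4) and the extra condition on $\Lambda$,
$$\varepsilon(\pi)\le\frac C{\Lambda JH}+R\eta\le\frac C{H^2}.$$

*Step 6: Loss under Test D.* Suppose a drain block begins with $q_j=0$. Its sum of $\mu-d[t]$ is at least $\kappa\Delta$ plus the block sum of $\sum_{i\ne j}(\mu_i-r_i[t])$. It therefore raises an alarm with conditional probability at least $1-M^{-8}\ge0.9$.

Let $Z_n$ be the event that $q_j=0$ at the end of drain $n$. Once the queue is empty, the drain lasts at most $3\Delta$ further slots in expectation. The expected waste of RU $j$ in drain $n$ is thus at most $3R\Delta\,\mathbb P(Z_n)$.

To bound $\mathbb P(Z_n)$, condition on a history in $Z_n\setminus A_n$. Drain $n$ then lasted exactly $H$ slots. Let $Y$ be the sum of $r_j-p_j$ over the next $3JH-H$ slots, plus the sum of $r_j-\mu_j$ over the following $H-\Delta$ slots. Let $U$ be the waste of RU $j$ between the two drains. If drain $n+1$ reaches its last block with a positive queue, that queue equals
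$$\lfloor\mu_jH\rfloor-J-\mu_j(H-\Delta)-Y+U\le R\Delta-Y+U-J.$$
This requires $Y<R\Delta$ or $U>J$.

The variable $Y$ is a sum of independent centered terms bounded by $R$, with variance at least $cJH$. The Berry–Esseen theorem gives
$$\mathbb P(Y<R\Delta)\le\frac12+\frac{C\Delta}{\sqrt{JH}}\le\frac12+C\sqrt{\frac{\log M}M}.$$
By (C.1), $\mathbb P(U>J)\le Ce^{-c\Lambda}$. A last block that begins with an empty queue fails to raise an alarm with probability at most $0.1$. For large $M_0$, these three bounds sum to at most $3/4$. Therefore
$$\mathbb P(Z_n)\le\mathbb P(A_n)+4\,\mathbb P(A_{n+1}).$$
With (C.1) and (C.4), this gives
$$\varepsilon(\pi)\le\frac{C\Delta}{\Lambda JH}+R\eta\le\frac{CJ\log\Lambda}{H^2}.$$

*Step 7: Choice of $M$.* If $b/J$ exceeds a sufficiently large constant, take the largest $M\ge M_0$ with $C_3H\le b$. Consecutive values of $H$ have bounded ratio, so $H=\Theta(b)$ and $\Lambda\le b/J$. Step 6 gives the bound for $\mathsf D$. If $b\ge C_0J\log J$ with $C_0$ large, the extra condition on $\Lambda$ also holds, and Step 5 gives the bound for $\mathsf{SD}$. ∎
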